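# ON LOCAL AND GLOBAL MINIMA IN TRUSS SIZING WITH ONE DISPLACEMENT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Svanberg proved that minimum weight design is a convex problem when each displacement is measured in the direction of its load. Every local minimum is then global. For trusses with independently sized bars and one displacement or stress constraint $|q^TK^{-1}p|\le\alpha$, we replace this sufficient condition by a necessary and sufficient one.

We determine all trusses and vectors $p,q$ for which every local minimum is global, whatever the positive weight coefficients, the size bounds and the limit $\alpha$. Irrelevant parts are first removed, and substructures which act as single springs are condensed. What remains must belong to an explicit list built from ladder networks and Wheatstone bridges. A symmetric constraint is the ladder of length zero, and the list also contains infinite families of nonconvex problems. Inside the list, every Kuhn-Tucker point is a global minimum. Outside it, some choice of the data gives a local minimum which is not global.

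## 1. Introduction

Consider a linearly elastic truss with bar set $E$, cross section areas $x_j>0$ and stiffness matrix

$$K(x)=\sum_{j\in E}x_jb_jb_j^T,$$

where the nonzero vectors $b_j$ span $\mathbb R^m$. For a load $p$ and a virtual load $q$, put $d(x)=q^TK^{-1}(x)p$. The stress in bar $j$ is obtained with $q$ parallel to $b_j$. We study the problem

$$P:\quad \min w^Tx\quad\text{subject to}\quad |d(x)|\le\alpha,\quad x^{\min}\le x\le x^{\max},$$

where $w_j>0$, $\alpha>0$ and $0<x_j^{\min}<x_j^{\max}$. If $d\ge0$, the constraint is simply $d\le\alpha$.

Svanberg [1, Theorem 4.2] showed, for general finite element models, that $d$ is convex if $q$ is a positive multiple of $p$. He also gave a nonsymmetric example with a non-global local minimum, and asked for further well-behaved cases. The symmetric theory has since been developed for compliances [2], uncertain loads [3] and eigenvalues [4]. Further nonconvex examples are found in [5].

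Two nonsymmetric cases are well known. Statically determinate problems are convex in the reciprocal variables. Also, the entries of the inverse of a nonsingular M-matrix are convex functions of its diagonal, see e.g. [6, Section 2.2]. The convexity statements in section 3 are instances of this fact. We know of no earlier necessary and sufficient condition.

The main result is Theorem 3.3. Its sufficiency part is proved in section 3, and its necessity part in sections 4–7. Components and blocks, introduced in section 2, come from the theory of matroid connectivity [7]. The steady loads of section 6 correspond to Duffin's confluent networks [8], in which the directions of the currents do not depend on the resistances.

## 2. Systems, components and blocks

We call $(b_j;p,q)$ a *system*, and any $x>0$ a *design*. The span of the bars in a set $A$ is written $\langle A\rangle$.

**Definition 2.1**: A system is *benign* if every local minimum point of $P$ is global, for all $w,\alpha,x^{\min},x^{\max}$ as above.

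This property is not affected by applying one invertible linear map to all the vectors, by multiplying any of them by a nonzero number, or by interchanging $p$ and $q$. Systems related in this way are *equivalent*.

Introduce the elongations $u_j=b_j^TK^{-1}p$ and $v_j=b_j^TK^{-1}q$, the numbers $G_{jk}=b_j^TK^{-1}b_k$, and the Hessian $H$ of $d$. Then

$$d=\sum_j x_ju_jv_j,\qquad \partial_jd=-u_jv_j,\qquad H_{jk}=G_{jk}(u_jv_k+u_kv_j),$$

$$\partial_ku_j=-G_{jk}u_k,\qquad \partial_kv_j=-G_{jk}v_k.$$

With $D=\det K$, the Cauchy-Binet formula gives

$$D\,f^TK^{-1}f'=\sum_{|I|=m-1}\det(b_I,f)\det(b_I,f')\prod_{i\in I}x_i. \tag{2.1}$$

Thus $N=Dd$, $U_j=Du_j$ and $V_j=Dv_j$ are homogeneous polynomials which are *multiaffine*, i.e. affine in each variable. Neither $U_j$ nor $V_j$ contains $x_j$. The polynomial $D$ is multiaffine with nonnegative coefficients.

The *components* are the classes $E_i$ of the finest partition of $E$ with $\mathbb R^m=\bigoplus\langle E_i\rangle$. The loads split into parts $p_i,q_i\in\langle E_i\rangle$. Each component is then a system of its own, and $d=\sum d_i$. A system with one component is *connected*.

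**Lemma 2.2**: In a connected system, $f^TK^{-1}f'\not\equiv0$ for all nonzero $f,f'$.

Proof: Let $Z$ be the set of bars whose elongations under $f$ vanish identically. Then $Z\ne E$. Differentiation gives $G_{jk}\equiv0$ for $j\in Z$, $k\notin Z$. So $\langle Z\rangle$ and $\langle E\setminus Z\rangle$ are orthogonal with respect to $K^{-1}$, and $Z$ must be empty. The same holds for $f'$. Finally, $-\partial_j(f^TK^{-1}f')$ is the product of the two elongations of bar $j$. ∎

**Definition 2.3**: The *port* of a nonempty set $A\subset E$ is

$$\Pi_A=\langle A\rangle\cap\big(\langle E\setminus A\rangle+\mathbb Rp+\mathbb Rq\big).$$

The set $A$ is a *block* if $\dim\Pi_A\le1$.

Two reductions leave the value of $d$ unchanged.

**R1.** Delete a component with $p_i=0$ or $q_i=0$, together with its parts of the loads. A block with $\Pi_A=0$ is a union of such components.

**R2.** Replace a block with at least two bars and $\Pi_A=\mathbb Rc\neq0$ by the single bar $c$, with the variable

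$$\kappa(x_A)=\min\Big\{\sum_{j\in A}x_j(b_j^Ta)^2\ \Big|\ c^Ta=1\Big\}.$$

R2 is static condensation onto $\langle E\setminus A\rangle+\mathbb Rp+\mathbb Rq$, a space spanned by $c$ and the bars outside $A$. The function $\kappa$ is rational, positive, concave, nondecreasing and homogeneous of degree one.

A system is *reduced* if neither reduction applies. A reduced system obtained by repeated reductions is a *core* of the original one. It may be empty. The components of a reduced system are reduced, since their blocks are blocks of the whole. By Lemma 2.2, none of its $u_j,v_j$ vanishes identically.

**Lemma 2.4**: In a reduced system, $u_jv_k\not\equiv u_kv_j$ for $j\ne k$.

Proof: Put $\rho=v_j/u_j$ and $A=\{k\mid v_k\equiv\rho u_k\}$. For $k\in A$ and $l\notin A$,

$$\partial_l\rho=-(v_l-\rho u_l)\,G_{kl}/u_k.$$

Hence $G_{kl}/u_k$ is the same for all $k\in A$. At a suitable design, the loads $p$, $q$ and $b_l$ ($l\notin A$) therefore give elongations on $A$ proportional to $(u_k)_{k\in A}$. Every nonzero $f\in\langle A\rangle$ gives some nonzero elongation on $A$, since $f^TK^{-1}f>0$. So $\dim\Pi_A\le1$, and $A=\{j\}$. ∎

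## 3. Ladders and bridges

Below, $e_0,e_1,\dots$ are unit vectors, and the design variables are called $x_i$, $y_i$ and $z$.

**Definition 3.1**: The *ladder* $L_k$, $k\ge0$, has shunt bars $e_i$ with variables $x_i$ ($0\le i\le k$), and series bars $e_{i-1}-e_i$ with variables $y_i$ ($1\le i\le k$). Its loads are $p=e_0$ and $q=e_k$.

Here $K$ is tridiagonal, and $d=y_1\cdots y_k/D$.

**Definition 3.2**: Take bars $e_i$ and $e_0-e_i$ with variables $x_i$ and $y_i$ ($1\le i\le\ell$), and loads $p=e_1+\dots+e_\ell-\theta e_0$, $q=e_0$. This is a *bridge* if $\ell=2$ and $\theta=1$, and a *half bridge* if $\ell=1$ and $0<\theta<1$. It is *terminated* in one of two ways:

- a bar $e_0$ with variable $z$ is added; or
- a new coordinate $e_*$ and bars $e_*$, $e_0-e_*$ with variables $z$, $y_0$ are added, and $q$ is changed to $e_*$.

Put

$$g=\sum_{i=1}^\ell\frac{y_i}{x_i+y_i}-\theta,\qquad \Gamma=\sum_{i=1}^\ell\frac{x_iy_i}{x_i+y_i}.$$

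Before termination $d=g/\Gamma$. After termination

$$d=\frac{g}{\Gamma+z+z\Gamma/y_0}, \tag{3.1}$$

where $1/y_0$ is read as zero in the first case.

**Theorem 3.3**: Let a system and any core of it be given. The system is benign if and only if the core is of one of the following types, each component being taken up to equivalence.

I. All components are ladders, and their contributions $d_i$ have the same sign. The empty core is included.

II. Each component is $L_0$, $L_1$ or a bridge. The signs are arbitrary.

III. The core is one terminated bridge or one terminated half bridge.

For a benign system, every Kuhn-Tucker point of $P$ is a global minimum point.

If $p$ and $q$ are parallel and nonzero, the whole truss is a block, with core $L_0$. This is Svanberg's case.

We begin with sufficiency. Call a set of designs *split* if its variables can be divided into *raised* and *lowered* ones, with two properties. The set is preserved when raised variables increase and lowered variables decrease. Its sections with the lowered variables fixed are convex.

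**Lemma 3.4**: For a core of type I, II or III, the set $\{\sigma d\le\alpha\}$ is split for $\sigma=\pm1$ and all $\alpha>0$.

Proof: *Type I.* For a ladder, $d$ increases in each $y_i$ and decreases in each $x_i$, since $D$ is multiaffine with nonnegative coefficients. It is convex in $x$, since $\log\det$ is concave. This settles one sign. For the other sign the constraint always holds.

*Type II.* We first show that $g/(y_0+\Gamma)$ is convex in $x$, for fixed $y=(y_1,\dots,y_\ell)$ and $y_0\ge0$. This is the function $d$ of a bridge or half bridge with an added bar $e_0$ of size $y_0$. Put $\Sigma=y_0+\dots+y_\ell$. Elimination of coordinate $0$ gives

$$\frac g{y_0+\Gamma}=-\frac\theta\Sigma+\sum_{i,k=1}^\ell\frac{y_i}\Sigma\Big(1-\frac{\theta y_k}\Sigma\Big)(M^{-1})_{ik},\qquad M=\operatorname{diag}(x+y)-\frac{yy^T}\Sigma. \tag{3.2}$$

The coefficients in the sum are nonnegative. The diagonal entries of $M^{-1}$ are convex by [1, Theorem 4.2]. An off-diagonal entry is a positive constant divided by $\det M$, and is convex too.

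It now suffices to show that each summand $\pm d_i$ is nonincreasing and jointly convex in one group of its variables, and nondecreasing in the rest. Positive ladders have been treated. The negative ones, $-1/x_0$ and $-y_1/(x_0x_1+y_1(x_0+x_1))$, increase in the $x_i$, and the second is decreasing and convex in $y_1$. For the bridge,

$$d=\frac{(x_1x_2)^{-1}-(y_1y_2)^{-1}}{x_1^{-1}+x_2^{-1}+y_1^{-1}+y_2^{-1}}.$$

This decreases in $x$, increases in $y$, and is convex in $x$ by (3.2). Interchanging $x$ and $y$ reverses its sign.

*Type III.* Interchanging $x$ and $y$ and replacing $\theta$ by $\ell-\theta$ reverses the sign of (3.1). So we may take $\sigma=1$. With $\alpha'=\alpha(1+z/y_0)$, the constraint is

$$g-\alpha'\Gamma=\sum_{i=1}^\ell\frac{y_i}{x_i+y_i}(1-\alpha'x_i)-\theta\le\alpha z.$$

It is preserved when $x_i$ or $z$ increases, and when $y_0$ decreases. If $\alpha'x_i\le1$, it is preserved when $y_i$ decreases. If $\alpha'x_i>1$, it holds for every $y_i$: term $i$ is negative, and the other term, if present, is less than $1=\theta$.

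Finally, the constraint reads $\alpha z\ge g-\alpha\Gamma$ if $y_0$ is absent, and otherwise

$$\frac{\alpha z}{y_0}\ge\frac g{y_0+\Gamma}+\frac{\alpha y_0}{y_0+\Gamma}-\alpha.$$

Both right hand sides are convex in $x$, by (3.2) and since $g$ is convex and $\Gamma$ is positive and concave. ∎

**Proof of Theorem 3.3, sufficiency**: Let $x^*$ be a local minimum point or a Kuhn-Tucker point of $P$. Choose $\sigma$ with $\sigma d(x^*)\ge0$, and drop the inactive constraint $-\sigma d\le\alpha$. It suffices to show that $x^*$ solves this relaxed problem.

The core variables are concave nondecreasing functions of disjoint groups of original variables. Let $T$ consist of the bars which are deleted or belong to a lowered variable. Decreasing them preserves feasibility and saves weight. The problem may therefore be restricted to the face $x_T=x_T^{\min}$, and every local minimum point lies there. On this face the feasible set is convex, by Lemma 3.4. Hence local minima are global.

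At a Kuhn-Tucker point with multiplier zero, $x^*=x^{\min}$. If the multiplier is positive, the constraint is active, so $\sigma\partial_jd(x^*)\ge0$ for $j\in T$. The Kuhn-Tucker conditions then put $x^*$ on the face. For every feasible $x$ on the face, convexity gives $\sigma\nabla d(x^*)^T(x-x^*)\le0$, and hence $w^T(x-x^*)\ge0$. ∎

Only positivity, concavity and monotonicity of $\kappa$ were used. A block may thus be any finite element substructure with a one-dimensional port and positive semidefinite element matrices, possibly with linked or fixed sizes. The proof also covers several constraints $\sigma d\le\alpha$ at once, if no variable is raised in one and lowered in another. This includes the collections of symmetric constraints in [1].

## 4. The curvature condition

At a design with $d\ne0$, let

$$S(x)=\{j\mid d\,u_jv_j>0\}.$$

These are the bars with $\partial_j|d|<0$. The set is nonempty, since $d=\sum x_ju_jv_j$.

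**Definition 4.1**: A system satisfies the *curvature condition* if $d\,h^THh\ge0$ whenever $d(x)\ne0$, $h$ is supported in $S(x)$, and $\nabla d^Th=0$.

**Lemma 4.2**: A benign system satisfies the curvature condition, and so does each of its cores.

Proof: Suppose the condition fails at $x^*$. We may assume that $\alpha:=d(x^*)>0$. Put $w_j=-\partial_jd(x^*)$ on $S=S(x^*)$ and $w_j=1$ elsewhere. Fix $i\in S$. Near $x^*$ the constraint reads $x_i\ge\varphi$, where $\varphi$ is a smooth function of the other variables.

Give the variables in $S\setminus\{i\}$ increments $\eta$. On the surface $x_i=\varphi$, the weight changes by $Q(\eta)+O(\|\eta\|^3)$. Here $Q(\eta)=\frac12h^THh$, and $h$ is the tangent vector extending $\eta$.

Choose a minimal set $T\subset S\setminus\{i\}$ such that $Q$ is negative at some vector supported in $T$, and fix $k\in T$. On the cube $[-1,1]^T$, the form $Q$ is even, has a negative minimum, and is nonnegative where $\eta_k=0$. Let $m_-,m_+,m_0$ be the minima of $Q+\delta\eta_k$ on the parts $\eta_k\le0$, $\eta_k\ge0$, $\eta_k=0$ of the cube. For small $\delta>0$,

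$$m_-<m_+<m_0=0.$$

Now increase $w_k$ by $\varepsilon\delta$. Restrict $x_i$ to a small fixed interval around $x_i^*$. Let $x_T=x_T^*+\varepsilon\eta$ with $\eta$ in the cube, and let $x_j^*\le x_j\le x_j^*+\varepsilon^3$ for all other $j$. On the surface, $\varepsilon^{-2}w^T(x-x^*)$ tends uniformly to $Q+\delta\eta_k$ as $\varepsilon\to0$. For small $\varepsilon$, a lightest feasible design with $x_k\ge x_k^*$ therefore has $x_k>x_k^*$ and is not globally optimal. It is a non-global local minimum point, which is a contradiction.

R1 clearly preserves the condition. For R2, choose $x_A$ so that every partial derivative of $\kappa$ which is not identically zero is positive. By scaling, $\kappa$ can have any positive value. Vary the variables on which $\kappa$ depends in proportion to their values. Then $\kappa$ varies linearly, and these bars belong to $S$ exactly when the new bar does. A violation after R2 thus gives a violation before it. ∎

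## 5. Elongations which change sign

In this section the system is nonempty, reduced, and satisfies the curvature condition.

A *wall* is an irreducible real factor $W$ of $N$, or of some $U_j$ or $V_j$, which vanishes at some design. Proportional factors are identified. Let $\mathcal W$ be the set of designs where $W=0$, and let $A$ be the set of bars whose variables occur in $W$.

A multiaffine polynomial is harmonic, so $W$ takes both signs near each of its zeros. Hence $\mathcal W$ has dimension $|E|-1$ near each of its points. A polynomial not divisible by $W$ vanishes on a subset of $\mathcal W$ of smaller dimension.

Consider the polynomials $N$, all $U_j$ and $V_j$, and $\partial_kW$ for $k\in A$, each divided by $W$ if possible. Call a point of $\mathcal W$ *generic* if none of them vanishes there. Generic points are open and dense in $\mathcal W$.

The factors of a multiaffine polynomial contain disjoint sets of variables. In particular, $W$ divides neither $U_k$ nor $V_k$ for $k\in A$. If $W$ divides $N$, $U_j$ or $V_j$, then at generic points the gradient of $d$, $u_j$ or $v_j$, respectively, is a nonzero multiple of $\nabla W$ and has support $A$.

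**Lemma 5.1**: No wall divides both $U_j$ and $V_j$.

Proof: Otherwise $v_j/u_j$ is independent of $x_k$ for $k\in A$. This gives $G_{jk}(u_jv_k-u_kv_j)\equiv0$. But $k\ne j$, and $G_{jk}\not\equiv0$ since $\partial_ku_j\not\equiv0$. This contradicts Lemma 2.4. ∎

The next lemma is the main step. It says that an elongation can vanish only where $d$ does.

**Lemma 5.2**: Every wall divides $N$.

Proof: By symmetry, suppose that $W$ divides $U_j$ but not $N$. Let $Z=\{k\mid W\text{ divides }U_k\}$ and $R=E\setminus(A\cup Z)$. At generic points we have $d\ne0$, $v_j\ne0$, and $u_k\ne0$ for $k\notin Z$. Since $\partial_ku_j=-G_{jk}u_k$,

$$G_{jk}\ne0\quad(k\in A),\qquad G_{jk}=0\quad(k\in R). \tag{5.1}$$

*Step 1: At a generic point, $S\subset A$ or $S\subset R$.*

Since $\nabla u_j\ne0$, there are designs $x'$ arbitrarily close to the point with $S(x')\supset S\cup\{j\}$. Pass to the limit, using that $\nabla d$ is nonzero on $S$. Then $d\,h^THh\ge0$ for all $h$ supported in $S\cup\{j\}$ with $\nabla d^Th=0$.

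The $j$th unit vector lies in this subspace, and $H_{jj}=0$. It is therefore $H$-orthogonal to the whole subspace. So $H_{jk}=G_{jk}u_kv_j$ is proportional to $u_kv_k$ on $S$, that is,

$$G_{jk}=\lambda v_k\qquad(k\in S). \tag{5.2}$$

The set $S$ does not meet $Z$. By (5.1), $S\subset A$ if $\lambda\ne0$, and $S\subset R$ if $\lambda=0$.

*Step 2: $S\subset A$ is impossible.*

Suppose it holds at the generic point $x$. We use conformal decomposition [9]: a vector in a subspace of $\mathbb R^E$ is a sum of vectors of that subspace which have minimal nonempty support, and whose nonzero entries have the signs of the corresponding entries of the given vector.

Apply this to $u$ in the space of elongation vectors. One summand comes from a displacement $a$ with $d\,q^Ta>0$. Its elongations $a_k=b_k^Ta$ satisfy $u_ka_k>0$ whenever $a_k\ne0$. In particular $a_j=0$. By minimality, the bars with $a_k=0$ span the hyperplane $a^\perp$.

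For $t\ge0$, put $x_k(t)=x_ku_k/(u_k+ta_k)$ if $a_k\ne0$, and keep the other variables. The displacement $K^{-1}(x)p+ta$ gives the same bar forces as before, so it is the equilibrium displacement at $x(t)$. Hence $u_j$ stays zero, and $d(x(t))=d(x)+tq^Ta$ keeps its sign.

Since $x$ is generic, $W(x(t))=0$ for small $t$, and then for all $t$ by rationality. All but finitely many $x(t)$ are generic. The two sets of $t$ for which $S(x(t))$ meets $A$, respectively $R$, are open and cover $[0,\infty)$. They are disjoint by Step 1. Thus $S(x(t))\subset A$ for all $t$.

As $t\to\infty$, we have $K(x(t))=K_\infty+t^{-1}K_1+O(t^{-2})$. Here $K_\infty$ is positive semidefinite with kernel $\mathbb Ra$, and $a^TK_1a=\sum x_ku_ka_k=p^Ta>0$. Therefore

$$t^{-1}K^{-1}(x(t))\to\frac{aa^T}{p^Ta},\qquad t^{-1}v_k(x(t))\to a_k\frac{q^Ta}{p^Ta}.$$

For large $t$, every bar with $a_k\ne0$ thus belongs to $S$. At such a generic point, (5.2) gives

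$$0=a_j=\sum_kx_kG_{jk}a_k=\lambda\sum_kx_kv_ka_k=\lambda\,q^Ta.$$

So $\lambda=0$, which contradicts $S\subset A$.

*Step 3.* We now know that $R\neq\emptyset$, and that at all generic points

$$d\,u_kv_k<0\qquad(k\in A). \tag{5.3}$$

Fix a generic $x$ with elongations $u_k$, and multiply the variables in $R$ by $t\ge1$. The design stays in $\mathcal W$, and is generic for all but finitely many $t$. By (5.1), the displacement $K^{-1}b_j$ stretches no bar of $R$. Hence it is independent of $t$, and so are $v_j$ and all $G_{jk}$.

The gradient $\nabla W$ is also independent of $t$. Since $\nabla u_j$ is parallel to it, $(u_k(t))_{k\in A}$ is a nonzero multiple of $(u_k)_{k\in A}$ at the generic points. By (5.3), the numbers $u_kv_k(t)$, $k\in A$, then have a common sign.

As $t\to\infty$, the inverse stiffness matrix tends to the flexibility matrix $M$ of the truss with $R$ rigid. It satisfies $MK(x)M=M$ and $Mb_k=0$ for $k\in R$. The limits $u^\infty,v^\infty$ vanish on $R$, while $u$ and $u^\infty$ vanish on $Z$. Therefore

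$$d^\infty=p^TMq=\sum_{k\in A}x_ku_k^\infty v_k^\infty=\sum_{k\in A}x_ku_kv_k^\infty.$$

The first sum and (5.3) give $(d^\infty)^2\le0$. The second sum is thus zero, and no two of its terms have opposite signs. Hence $v_k^\infty=0$ for all $k\in A$.

This holds for every generic $x$, and so also after a small increase $\delta$ of $x_j$. But by the Sherman-Morrison formula, this increase changes $v_k(t)$ by

$$-\frac{\delta\,G_{jk}v_j}{1+\delta G_{jj}},$$

which is nonzero and independent of $t$. This is a contradiction. ∎

**Lemma 5.3**: There is at most one wall. If there is one, at most one variable is missing from $N$.

Proof: At a design with $\sigma d=\alpha>0$, put $F=\sigma N-\alpha D$. If $\nabla d^Th=0$, then $h^T\nabla^2F\,h=\sigma D\,h^THh$. By the curvature condition, this is nonnegative when $h$ is supported in $S$.

Suppose there are two walls $W,W'$. Both divide $N$, and the three factors $W$, $W'$, $N/(WW')$ contain disjoint variables. So there is a design with $W=W'=0$ at which some $\partial_jW$, some $\partial_kW'$ and the third factor are nonzero. For increments $\xi,\eta$ of $x_j,x_k$ we have $N=c\,\xi\eta$ with $c\ne0$. At $\xi=\eta=-\varepsilon$, both bars belong to $S$. A tangent vector is $h=(1,-1+O(\varepsilon))$, and $h^T\nabla^2F\,h=-2|c|+O(\varepsilon)<0$. This is impossible.

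Suppose next that there is a wall and that $x_j,x_l$ are missing from $N$. Parallel bars form a block, so $b_j,b_l$ are independent and $\partial_j\partial_lD>0$. From a generic point of $\mathcal W$, slightly decrease some $x_k$ with $k\in A$. Then $\alpha=|d|$ is small and positive, and $j,l,k\in S$. There is a tangent vector with $h_j=h_l=1$ and $h_k=O(\alpha)$. For this vector, $h^T\nabla^2F\,h=-2\alpha\,\partial_j\partial_lD+O(\alpha^2)<0$, which is again impossible. ∎

## 6. Elongations which keep their signs

**Definition 6.1**: For signs $\omega_j=\pm1$, let $\Lambda_\omega$ be the set of loads $f$ with $\omega_jb_j^TK^{-1}(x)f\ge0$ for all bars and designs. A load is *steady* if it belongs to some $\Lambda_\omega$.

A homogeneous multiaffine polynomial is nonnegative at all designs exactly when its coefficients are nonnegative. By (2.1), $f\in\Lambda_\omega$ if and only if

$$\omega_j(\nu^Tb_j)(\nu^Tf)\ge0 \tag{6.1}$$

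for all $j$ and all normals $\nu$ of hyperplanes spanned by bars.

**Lemma 6.2**: In a connected system, $\Lambda_\omega$ is $\{0\}$ or a ray.

Proof: The cone $\Lambda_\omega$ is closed and contains no line. By Lemma 2.2, each nonzero member is a combination of the $\omega_jb_j$ with strictly positive coefficients, given by its bar forces at a suitable design.

If a hyperplane has vectors $\omega_jb_j$ on both sides, (6.1) is an equation for $f$. Otherwise it is one inequality, which is strict for every nonzero member. Let $L$ be the subspace defined by the equations. Then $\Lambda_\omega\setminus\{0\}$ is open and closed in $L\setminus\{0\}$. If $\dim L\ge2$, the latter set is connected, so $\Lambda_\omega=\{0\}$. ∎

**Proposition 6.3**: A connected reduced system with steady $p$ and $q$ is equivalent to a ladder or a bridge. In the bridge, either load can be taken as $e_0$.

Proof: Since $N\not\equiv0$, formula (2.1) gives a hyperplane $\mathcal H$ which is spanned by bars and contains neither load. Let $I$ be the set of bars in $\mathcal H$, and let $J=E\setminus I$. Scale $p$, $q$ and the $b_r$, $r\in J$, so that a linear form with kernel $\mathcal H$ equals one on all of them. By (6.1), the bars in $J$ have sign $+1$ under both loads.

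*The bars in $I$ are independent.* Let $A$ be a component of $I$, and let $\pi:\mathcal H\to\langle A\rangle$ be the projection along the other components. Let all variables in $J$ except $x_r$ tend to zero. Then bar $r$ carries the force one, and $A$ carries $\pi(p-b_r)$ or $\pi(q-b_r)$, according to the load. By Lemma 6.2, the vectors $\pi(p-b_r)$ lie on one ray, and so do the vectors $\pi(q-b_r)$.

Some difference $\pi(b_r-b_s)$ is nonzero, since otherwise $\langle A\rangle\cap\langle E\setminus A\rangle=0$. The two rays therefore span the same line. This line contains $\Pi_A$, so $A$ is a block, and hence a single bar.

We may thus write

$$p-b_r=\sum_{i\in I}\beta_{ir}b_i,\qquad q-b_r=\sum_{i\in I}(\beta_{ir}-\gamma_i)b_i.$$

By the above, no row of $\beta$ is constant, and we can orient the $b_i$ so that $\beta\ge0$.

*Each row has two values.* Apply (6.1) to $p$, a bar $s\in J$, and the hyperplane spanned by $I\setminus\{i\}$ and $b_r$. This gives $\beta_{ir}(\beta_{ir}-\beta_{is})\ge0$, so each nonzero entry is the largest in its row. After scaling $b_i$, row $i$ is the indicator of a nonempty proper subset $J_i\subset J$. The same argument for $q$ shows that $\beta_{ir}-\gamma_i$ vanishes for some $r$. Hence $\gamma_i\in\{0,1\}$. The support $J_i'$ of this second row is $J_i$ if $\gamma_i=0$, and $J\setminus J_i$ if $\gamma_i=1$.

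*Any two sets $J_i,J_k$ are nested or disjoint.* Otherwise take $r\in J_i\setminus J_k$, $s\in J_k\setminus J_i$ and $r'\in J_i\cap J_k$. The hyperplane spanned by $I\setminus\{i,k\}$, $b_r$ and $b_s$ has a normal with $\nu^Tb_i=\nu^Tb_k=\nu^Tp=1$. Then $\nu^Tb_{r'}=-1$, contrary to (6.1). Likewise, any two sets $J_i',J_k'$ are nested or disjoint.

*All $\gamma_i$ equal one.* Otherwise choose $J_i$ minimal among the sets with $\gamma_i=0$. Every row with $\gamma_k=0$ is then constant on $J_i$. So is every row with $\gamma_k=1$, since otherwise $J_i$ would contain both $J_k$ and its complement. The bars in $J_i$ thus coincide, and $\{i\}\cup J_i$ spans a plane. In the basis $(b_I,p)$, the coordinate of $b_i$ vanishes on both loads and on all bars outside $\{i\}\cup J_i$. So this set is a block with at least two bars, which is impossible.

The sets $J_i$ are distinct. Indeed, if $J_i=J_k$, the difference of the two coordinates shows in the same way that $\{i,k\}$ is a block. They separate the points of $J$, since there are no parallel bars. Any two are nested or complementary.

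If they form a chain, number $I$ so that the sets decrease. The bars in $J$ are then

$$p,\quad p-b_1,\quad\dots,\quad p-b_1-\dots-b_k=q,$$

and we have the ladder $L_k$. If two sets are complementary, no third set can be nested with both. Then the bars are $b_1,b_2,p-b_1,p-b_2$, and $q=p-b_1-b_2$. This is a bridge with $p$ as $e_0$. Interchanging the loads in the proof gives the last statement. ∎

## 7. The classification and its consequences

**Proof of Theorem 3.3, necessity**: By Lemma 4.2, it suffices to consider a nonempty reduced system which satisfies the curvature condition.

*Case 1: Both loads are steady.* By Proposition 6.3, all components are ladders or bridges. Suppose the system is of neither type I nor type II. After reversing $q$ if necessary, one component is a ladder $L_k$ with $k\ge2$ and $d_1>0$, and another has $d_2<0$ at some design. At that design, some bar $l$ of the second component has $u_lv_l<0$.

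Give all series bars of the ladder the size $t$. Then $d_1=ct^k+O(t^{k+1})$ with $c>0$. Fix a small $t$ at which the second derivative in $t$ is positive.

Now multiply the design of the second component by a small $\varepsilon$. Then $d<0$, and $S$ contains $l$ and the series bars. Let $h$ equal one on the series bars, and choose $h_l$ so that $\nabla d^Th=0$. By homogeneity, $h_l=O(\varepsilon^2)$ and $H_{ll}=O(\varepsilon^{-3})$. Thus $h^THh>0$ for small $\varepsilon$, which violates the curvature condition.

*Case 2: One load, say $p$, is not steady.* Then some $U_j$ has a wall $W$. By Lemmas 5.2 and 5.3, it divides $N$ and is the only wall. So each of $d,u_k,v_k$ either vanishes exactly on $\mathcal W$ or vanishes nowhere.

The set $A$ of variables of $W$ lies in the component of $j$. Since $d=0$ on $\mathcal W$, no other component can contribute to $d$. The system is therefore connected.

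Let $Z$ and $Z'$ be the sets of bars for which $W$ divides $U_k$ and $V_k$, respectively. The sets $A,Z,Z'$ are disjoint. Put $Y=E\setminus Z$. At a generic point, $\nabla u_j=\lambda_j\nabla d$ with $\lambda_j\ne0$ for $j\in Z$. Hence

$$G_{jk}=\lambda_jv_k\qquad(j\in Z,\ k\in Y).$$

The load $p$ stretches only bars in $Y$, so $p\in\langle Y\rangle$. The load $b_j-\lambda_jq$ stretches only bars in $Z$, so $q\in\langle Z\rangle$. All loads in $\langle Z\rangle$ give proportional elongations on $Y$. As in Lemma 2.4, this gives $\dim(\langle Y\rangle\cap\langle Z\rangle)\le1$. By connectedness, the intersection is a line $\mathbb Rc$.

Consider the two *sides* $(Y;p,c)$ and $(Z;q,c)$ as systems. Let $d_Y,d_Z$ be their displacement functions, and $C_Y,C_Z$ their compliances under $c$. When $p$ acts on the whole truss, $Y$ carries $p-\tau c$ and $Z$ carries $\tau c$. Compatibility gives $\tau=d_Y/(C_Y+C_Z)$. The same holds for $q$ with the sides interchanged. Thus

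$$d=\frac{d_Yd_Z}{C_Y+C_Z},\qquad D\propto D_YD_Z(C_Y+C_Z),\qquad N\propto N_YN_Z, \tag{7.1}$$

where the second formula follows by condensing both sides onto $c$. Since $A\subset Y$, the function $d_Y$ vanishes on $\mathcal W$, while $d_Z$ vanishes nowhere.

*Claim.* Let $(X;f,c)$ be a side for which $c$ is steady. Its components with $f_i=0$ contain at most one bar in total, called the unloaded bar. The rest of $X$ is a ladder, a bridge or a half bridge, with its part of $c$ as $e_0$.

To prove this, note that all $c_i$ are nonzero by connectedness, and that a block of a side is a block of the whole. The components with $f_i=0$ together form a block, which gives the first statement.

When $f$ acts on the whole truss, the elongations in $X$ never vanish. Let $\omega$ be their signs. The side carries $f-\tau c$, where $\tau=d_X/(C_Y+C_Z)$. Scaling the other side towards zero gives $\tau\to0$. So $f$ is steady for $X$, with the signs $\omega$. By Proposition 6.3, each loaded component is a ladder or a bridge.

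Suppose there are two loaded components $X_1,X_2$. Choose a design of $X_1$ with $\rho_1=d_1/C_1\ne0$, where $C_1$ is its compliance under $c_1$, and scale it towards zero. Then $\tau\to\rho_1$, whatever the design of $X_2$. By Lemma 6.2, $f_2-\rho_1c_2$ is a nonnegative multiple of $f_2$. Hence $f_2=\rho_2c_2$ with $\rho_1/\rho_2\le1$. In particular $X_2$ is a block, and so a single bar.

By symmetry, $X_1$ is a single bar and $\rho_2/\rho_1\le1$. If the two ratios had the same sign they would be equal, and the two bars would form a block. So any two loaded components have ratios of opposite signs. There are then exactly two, and they form a half bridge. This proves the claim.

For $k\in Z$, the elongation $u_k$ is $d_Y/(C_Y+C_Z)$ times the elongation of that bar when $Z$ carries $c$. The latter factor depends only on $x_Z$. It cannot vanish, since $u_k$ has no zeros outside $\mathcal W$. So the claim applies to $Z$.

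As $d_Z$ has no zeros, $Z$ is a ladder $L_k$ with at most one unloaded bar. By (7.1), its $k+1$ shunt variables are missing from $N$. If $Z'$ were nonempty, the same reasoning with the loads interchanged would give a further missing variable in $Z'$. Lemma 5.3 therefore gives $k=0$ and $Z'=\emptyset$.

Now no $v_k$ vanishes, so $c$ is steady for $Y$ and the claim applies there too. An unloaded bar in $Y$ would have $u_k=0$ on $\mathcal W$, so there is none. Since $d_Y$ has zeros, $Y$ is a bridge or a half bridge with $c=e_0$. The side $Z$ consists of one bar parallel to $q$, and possibly an unloaded bar. These are the two terminations of Definition 3.2, so the system is of type III. ∎

The theorem also identifies the cases in which the feasible set itself is convex.

**Corollary 7.1**: The sets $\{x>0\mid |d(x)|\le\alpha\}$, $\alpha>0$, are all convex if and only if $q_i=\gamma_ip_i$ on every component where both parts are nonzero, with all $\gamma_i$ of the same sign.

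Proof: Sufficiency follows from [1, Theorem 4.2]. Conversely, convexity makes the system benign. Let $x$ belong to one of the sets, and let $x'$ be any design. For large $t$, the design $tx'$ belongs to the set, and so does $(1-1/t)x+x'$. Hence $|d|$ is nonincreasing in every variable. In particular, $d$ has no zeros unless $d\equiv0$.

In the list of Theorem 3.3, this leaves only sums of ladders $L_0$ with the same sign. Undoing R2 preserves a direct sum decomposition and the parts of the loads. This gives the stated condition. ∎

For a sufficiently connected truss, no nonparallel pair is benign.

**Corollary 7.2**: Let a connected truss have at least four bars. Assume that $\dim(\langle A\rangle\cap\langle E\setminus A\rangle)\ge2$ whenever both sets contain at least two bars. For nonzero $p,q$, the system is benign if and only if $p$ and $q$ are parallel.

Proof: Parallel loads give the core $L_0$. Suppose they are not parallel. A block with at least two bars omits at most one bar, so it spans $\mathbb R^m$. Its port then contains both loads, which is impossible. The system is thus reduced.

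In every connected system of the list with at least four bars, some coordinate occurs in exactly two bars. These two bars violate the assumption. ∎

As an example, consider one free node in the plane, held by bars in distinct directions, with nonparallel $p$ and $q$. With two bars the system is always benign. With four or more it never is. With three bars it is benign in exactly two cases:

- Both $p$ and $q$ act along bars. This is $L_1$.
- One of them acts along a bar, and the lines of $p$ and $q$ separate the lines of the other two bars. This is a terminated half bridge.

## 8. Conclusions

For independently sized trusses with one constraint $|d|\le\alpha$, Theorem 3.3 decides when local minima are global for all weights, bounds and limits. In every such case the reason is the same: once the sign of the constraint is chosen and certain bars are put at their lower bounds, the remaining feasible set is convex.

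The necessity part does not say that every instance outside the list has a non-global local minimum, only that some choice of the data does. It does not cover linked variables, elements of higher rank, or several simultaneous constraints. Nor does it cover the one-sided constraint $d\le\alpha$ when $d$ takes negative values.
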